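# The Optimal Rate of Distributional DAgger with Natural-Gradient Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy distillation trains a student to match a teacher's token distributions on the student's own rollouts. For the natural-gradient form of their algorithm DistIL, Agrawal, Fein-Ashley and Rashidinejad bound the suboptimality after $n$ rounds by $O(n^{-1/4})$, assuming that the teacher–student probability ratio stays bounded throughout training. We determine the optimal rate of the same update. If only the *initial* ratio is at most $C$, a predetermined schedule with one long step gives last-iterate suboptimality proportional to $C\,(b/(n\log n))^n$, for a universal constant $b$. For fixed $C$ one can take $b=1+o(1)$. No step sizes do better in the worst case, even when they are tuned to the instance. Accuracy $\varepsilon$ at a state therefore takes $(1+o(1))\log(C/\varepsilon)/\log\log(C/\varepsilon)$ rounds. Like the earlier analysis, these results update every state in every round. When only sampled states are updated, we prove a last-iterate bound of order $\frac{|\mathcal S|}{n}\cdot\frac{\log C}{\log\log C}$ after $n$ rollouts, again with a matching lower bound.

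## 1 Introduction

Execution traces, critiques and reference solutions say more about a response than whether its final answer is correct. One way to use them is to condition a model on the feedback and distill the resulting teacher into the student, on the states that the student visits (Agarwal et al., 2024; Agrawal et al., 2026). Agrawal et al. treat this as a distributional version of DAgger (Ross et al., 2011). Their algorithm, DistIL, minimizes the forward cross-entropy to the teacher.

Their main theorem concerns NPG-DistIL, which takes a natural policy gradient (NPG) step at each state. It gives suboptimality $O(n^{-1/4})$ for stochastic teachers and $O(n^{-1/2})$ for deterministic ones. The bound grows polynomially with the largest teacher–student probability ratio over all iterates, a quantity that itself depends on the learning rate. It leaves open how fast this update can learn, and how much a poor initial student must cost.

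### 1.1 Contributions

We answer both questions, keeping the loss and the update rule and changing only the step sizes.

**Limitations of the existing guarantee.** A constant learning rate needs nearly $C$ rounds when the initial ratio is $C$, and bounded learning rates converge at best geometrically (Proposition 1). The existing bound also requires that every state be updated in every round (Proposition 2).

**A schedule with one long step.** We give a schedule that depends only on $C$ and $n$. It contracts the error at every state by a factor $C(b/(n\log n))^n$ (Theorem 1). The resulting regret bound has no teacher-variance term and makes no assumption on later iterates.

**A matching lower bound.** There is a bandit with polynomially many actions on which no sequence of $n$ step sizes improves this rate (Theorem 2). For fixed $C$, both bounds have $b=1+o(1)$.

**Tight guarantees for sampled rollouts.** When only visited states are updated, the regret is governed by the teacher's state distribution. The ratio $C$ enters through a factor $\log C/\log\log C$, which is unavoidable (Theorem 3).

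As in the theorem we improve, the teacher is fixed, its probabilities are observed exactly, and the student is updated state by state. Our lower bounds concern the NPG update. They are not information-theoretic, since an unrestricted tabular learner could copy the teacher at each state it sees.

## 2 Background and Problem Formulation

**Markov decision process.** We consider a process with horizon $H$, finitely many actions, bounded rewards, and a countable state space $\mathcal S$ split into layers $\mathcal S_1,\dots,\mathcal S_H$. In autoregressive generation, a state is a prompt together with a prefix. A policy $\pi$ has expected return $J(\pi)$ and trajectory law $P^\pi$, and it visits $s$ with probability $d^\pi(s)$.

The learner never sees the reward. We therefore also measure its regret against the teacher $\pi_T$ under the worst outcome reward:
$$
\mathrm{Reg}(\pi):=\sup_{r:\ \text{trajectories}\to[0,1]}\big(\mathbb E_{\pi_T}[r]-\mathbb E_{\pi}[r]\big)=\mathrm{TV}(P^{\pi_T},P^\pi).
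$$

**The NPG-DistIL update.** At a given state, let $p$ and $q$ be the teacher's and the student's action distributions, and let $w=p/q$. A KL mirror-descent step of size $\eta$ on the loss $-\sum_a p(a)\log q(a)$ gives
$$
q'(a)=\frac{q(a)e^{\eta w(a)}}{Z},\qquad Z=\sum_a q(a)e^{\eta w(a)}. \tag{1}
$$
The student starts at a policy $\pi_1$ with full support and returns $\hat\pi=\pi_{n+1}$ after $n$ rounds. A *full sweep* applies (1) at every state. A *sampled round* draws $B$ independent rollouts from the current student and applies (1) once at each visited state.

**The existing guarantee.** Define
$$
\bar C=\sup_{i,s,a}\frac{\pi_T(a\mid s)}{\pi_i(a\mid s)},\quad
C_0=\sup_s \mathrm{KL}\big(\pi_T(\cdot\mid s)\,\|\,\pi_1(\cdot\mid s)\big),\quad
\mu_T=\sup_{s,a}\big|V^{\pi_T}(s)-Q^{\pi_T}(s,a)\big|,
$$
where $V^{\pi_T}$ and $Q^{\pi_T}$ are the teacher's value functions. For the constant learning rate $\bar C^{-1}\sqrt{2C_0/n}$, Theorem 1 of Agrawal et al. (2026) states
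$$
J(\pi_T)-J(\hat\pi)\lesssim \sqrt{\bar\sigma^2H\bar C}\,\Big(\frac{C_0}{n}\Big)^{1/4}+\mu_TH\bar C\sqrt{\frac{C_0}{n}}. \tag{2}
$$
Here $\bar\sigma^2$ is the worst-case teacher variance of Foster et al. (2024), which vanishes for deterministic teachers.

**Problem formulation.** We assume only a known bound $C>1$ on the *initial ratio*:
$$
\pi_T(a\mid s)\le C\,\pi_1(a\mid s)\quad\text{for all }s,a. \tag{3}
$$
This holds with $C=\bar C$ whenever (2) applies. We ask for the smallest error that $n$ rounds of (1) can guarantee.

**Notation.** We write $\mathrm{TV}_s(\pi)=\mathrm{TV}(\pi_T(\cdot\mid s),\pi(\cdot\mid s))$ and $x_+=\max\{x,0\}$. Logarithms are natural. Constants in $\lesssim$ and $O(\cdot)$ are universal. A *bandit* has one state and $H=1$.

## 3 Limitations of the Existing Guarantee

### 3.1 Is a well-tuned constant learning rate enough?

A large step overshoots on actions that the student underweights heavily. A step small enough to avoid this makes little progress elsewhere.

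**Proposition 1 (Constant and bounded learning rates are slow).**

(a) For every $C\ge12$ and every constant learning rate $\eta>0$, some two-action bandit satisfying (3) has, for all $n$,
$$\mathrm{Reg}(\pi_{n+1})\ge\frac15\Big(1-\frac{3\log(2C)}{C-1}\Big)^n.$$

(b) There is a two-action bandit with $C=2$ on which all nonnegative step sizes give $J(\pi_T)-J(\pi_{n+1})\ge\frac12\exp(-2\sum_{i\le n}\eta_i)$.

The proof is in Appendix A.1. By (a), a constant learning rate needs $\Omega\big(\frac{C}{\log C}\log\frac1\varepsilon\big)$ rounds to reach a small error $\varepsilon$. By (b), faster than geometric convergence requires unbounded steps.

### 3.2 Unvisited states are not covered

The pseudocode of NPG-DistIL updates only visited states. The proof of (2), however, applies its one-step inequality at every state in every round. The difference matters.

**Proposition 2 (Bound (2) does not extend to sampled rounds).** For every $n$ and $B$, there is an instance with $H=1$, $\bar C=2$, $C_0=\log2$, $\bar\sigma=0$ and $\mu_T=1$ on which $n$ sampled rounds with nonnegative step sizes leave $J(\pi_T)-J(\hat\pi)\ge1/4$.

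The proof is in Appendix A.2. We therefore read (2) as a statement about full sweeps, and we treat sampled rounds separately in Section 5.3.

> **Takeaway.** Fast convergence requires both very small and very large steps. A guarantee for sampled rollouts must also account for how often each state is visited.

## 4 Distributional DAgger with One Long Step

**Safe steps.** We maintain a *level* $c>1$, which bounds the current ratio $w$ from above. Define
$$
v(c)=\begin{cases}1,&c\le e,\\ \log c-\log\log c,&c>e,\end{cases}
\qquad \eta(c)=\frac{v(c)}{c},\qquad \Gamma(c)=\frac{c-1+e^{v(c)}}{e\,v(c)}.
$$
A *safe step* applies (1) with step size $\eta(c)$ and then replaces $c$ by $\Gamma(c)$. Lemma 1 shows that the new level is again a valid bound. It also shows that no action's *surplus* $(q(a)-p(a))_+$ increases. The surpluses sum to $\mathrm{TV}(p,q)$, so safe steps never increase the error.

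**The long step.** A safe step divides a large level $c$ by about $e\log c$. It may shrink the surplus of an action with $w\approx0$ by only a constant factor. Underweighting is thus faster to correct than overweighting. Once the level is close to 1, a single step of size $\Lambda$ turns nearly all of the heavy overweighting into underweighting, which safe steps then remove.

> **Algorithm 1: Long-step NPG-DistIL (full sweeps)**
>
> **Input:** ratio bound $C$ and long-step size $\Lambda\ge2$.
>
> 1. Set $c\leftarrow C$. Take safe steps until $c\le1+1/(5\Lambda)$.
> 2. Apply (1) once with $\eta=\Lambda$, and set $c\leftarrow e^\Lambda$.
> 3. Take safe steps until $c\le5/4$.
> 4. Take $\lceil3\sqrt\Lambda\rceil$ further safe steps.

The step sizes are shared by all states and can be computed before training. Given a budget of $n$ rounds, $\Lambda$ is chosen as in Appendix B.1, and unused rounds are filled with safe steps.

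> **Algorithm 2: Safe-step NPG-DistIL (sampled rounds)**
>
> Give each state its own level, initially $C$. In each round, draw $B$ student rollouts and take one safe step at every visited state.

## 5 Theoretical Properties

### 5.1 The long step gives a super-geometric regret guarantee

**Theorem 1 (Last-iterate regret guarantee).** There is a universal constant $b$ such that the following holds for all $C>1$ and $n\ge2$. Let
$$
\kappa_n=\min\Big\{1,\ C\Big(\frac{b}{n\log n}\Big)^{n}\Big\}.
$$
There is a schedule, depending only on $C$ and $n$, for which $n$ full sweeps give
$$
\mathrm{TV}_s(\hat\pi)\le\kappa_n\,\mathrm{TV}_s(\pi_1)\quad\text{for all }s
$$
on every instance satisfying (3). Consequently,
$$
J(\pi_T)-J(\hat\pi)\le\mu_TH\sqrt{2C_0}\;\kappa_n
\qquad\text{and}\qquad
\mathrm{Reg}(\hat\pi)\le H\kappa_n .
$$
If $n\to\infty$ and $\log C=o(n\log n)$, one can take $b=1+o(1)$.

The proof is in Appendix B.1. Since $\kappa_n\lesssim C/\sqrt n$, this bound is at most a constant times the second term of (2), for all values of the parameters. It does not depend on the number of actions, and the teacher need not have full support.

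*Remark (Proof technique).* The proof of (2) uses a KL potential and pays an additive $\eta^2\bar C^2/2$ in each round. We instead track the largest ratio and the surplus of each action. Safe steps increase neither the bound on the former nor any of the latter, so no additive error accumulates.

### 5.2 No choice of step sizes is faster

**Theorem 2 (Lower bound for all step sizes).** There is an increasing sequence $2=M_0<M_1<\cdots$ with
$$M_n\le n\log(n\log n)+o(n)$$
that has the following property. Let $C\ge2$, $n\ge0$ and $M>M_n$, and put
$$\lambda=\min\{1,Ce^{-M}\},\qquad \gamma=1-M_n/M.$$

(a) For every schedule $(\eta_1,\dots,\eta_n)\in\mathbb R^n$, some two-action bandit satisfying (3) has $\mathrm{Reg}(\hat\pi)\ge\frac\lambda2\mathrm{Reg}(\pi_1)>0$.

(b) There is a single bandit satisfying (3), with $O((n+1)^4/\gamma^2)$ actions, on which every $(\eta_1,\dots,\eta_n)\in\mathbb R^n$ gives $\mathrm{Reg}(\hat\pi)\ge\gamma\lambda/16$.

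The proof is in Appendix B.2. To compare with Theorem 1, take $M=M_n+1$. Part (a) shows that the contraction factor $\kappa_n$ is optimal for predetermined schedules, up to the value of $b$ and a factor of 2, already with two actions.

Part (b) also covers line search and any other rule that inspects the teacher. When $\log C=o(n\log n)$, it combines with Theorem 1 to give the optimal worst-case value of $\mathrm{Reg}(\hat\pi)$ on bandits:
$$
C\Big(\frac{1+o(1)}{n\log n}\Big)^n .
$$
The number of rounds is determined to leading order without any restriction on the size of $C$.

**Corollary 1 (Round complexity).** As $\varepsilon\to0$, uniformly in $C\ge2$, the least number of steps (1) that guarantees $\mathrm{Reg}(\hat\pi)\le\varepsilon$ on all bandits satisfying (3) is
$$
(1+o(1))\,\frac{\log(C/\varepsilon)}{\log\log(C/\varepsilon)}.
$$
This holds for both predetermined and instance-dependent step sizes.

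*Remark (Proof technique).* A step maps each log-ratio $x$ to $x-\eta e^x+\log Z$, which folds the real line once. Pulling back a set of length $y$ through a fold adds at most about $1+\log y$ to its length, whatever $\eta$ is. So only a set of initial log-ratios of length $M_n$ can end near zero after $n$ steps.

### 5.3 Sampled rollouts cost a factor $\log C/\log\log C$

Let $\tau(C)$ be the number of safe steps that bring the level from $C$ to at most $e$, and set $K=\tau(C)+3$. By Lemmas 2 and 3, $K=(1+o(1))\log C/\log\log C$ as $C\to\infty$.

**Theorem 3 (Regret with sampled rollouts).**

(a) Under (3), the last iterate of Algorithm 2 satisfies
$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\le4\sum_{s}\min\Big\{d^{\pi_T}(s),\frac{K}{nB}\Big\}+2He^{K-n/(6H)}.
$$
For $B=1$, the factor 4 and the last term can be dropped, and the cumulative regret is bounded:
$$\sum_{i\ge1}\mathbb E\big(J(\pi_T)-J(\pi_i)\big)_+\le2\mu_TK|\mathcal S|.$$

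(b) For all $C\ge2$, $S\ge2$, $n\ge1$ and $B\ge1$, there is an instance satisfying (3), with $H=1$ and $S$ states, on which $n$ sampled rounds give
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\gtrsim\min\Big\{1,\frac{SK}{nB}\Big\}.$$
This holds for every step-size rule, including adaptive, randomized and state-dependent ones.

The proof is in Appendix B.3. For $B=1$, the optimal worst-case rate is therefore $\Theta(\min\{1,|\mathcal S|K/n\})$. For larger batches, it is $\Theta(\min\{1,|\mathcal S|K/(nB)\})$ once $n\ge6H(K+\log(HnB))$.

The upper bound involves only the teacher's state distribution. This is so even though the initial student may reach a state $C^{H-1}$ times less often than the teacher does.

> **Takeaway.** A student that underweights the teacher's actions by a factor $C$ needs about $\log C/\log\log C$ updates per state to catch up. Safe steps attain this, and no other step sizes improve on it in the worst case.

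## 6 Related Work

**On-policy distillation and imitation learning.** The update (1) and the problem studied here are due to Agrawal et al. (2026). Strauss et al. (2026) compare the gradient dynamics of token-level and sequence-level objectives. Di et al. (2026) prove logarithmic regret for a reverse-KL target. Foster et al. (2024) and Liu et al. (2026) give statistical guarantees for finite policy classes, using other algorithms. Liu et al. allow misspecification and observe the full teacher distribution. Those results handle function approximation, which ours do not, but they do not address the rate of (1).

Rates of order $|\mathcal S|/n$ based on missing mass go back to Rajaraman et al. (2020, 2021), and Yao et al. (2026) prove a lower bound from unobserved prefixes. Proposition 2 and Theorem 3(b) use the same device of many rare states. Theorem 3 adds the factor $K$ and a last-iterate analysis for a student that needs many visits to learn each state.

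**Natural gradient on the cross-entropy.** The update (1) is an exponentiated gradient step (Kivinen and Warmuth, 1997). Li and Cevher (2017) prove convergence of that method with line search. Relative smoothness and relative strong convexity give geometric rates for mirror descent (Lu et al., 2018).

In logit coordinates, (1) is a damped Newton step. Trust-region and regularized Newton methods converge geometrically on logistic-type losses (Karimireddy et al., 2018; Doikov, 2023). Newton's method is also locally quadratic, and the last phase of Algorithm 1 uses this classical effect. That local regime requires $w$ to be near 1 from both sides, which (3) does not provide. Natural gradient descent on the KL divergence is studied by Datar and Ay (2025), whose discrete-time analysis in these coordinates linearizes at the optimum, and by Sharon and Kuhnle (2026). We know of no earlier super-geometric rate for (1) that is uniform under (3), and of no matching lower bound.

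**Acceleration by long steps.** The idea that occasional long steps speed up a fixed update is taken from work on gradient descent (Grimmer, 2024; Altschuler and Parrilo, 2025). Jeong and Hong (2026) prove matching lower bounds for predetermined schedules in that setting, and Musat and Boumal (2026) study large steps for multiclass logistic regression. These works concern Euclidean gradient steps, and our proofs do not use their results.

## 7 Conclusion

With suitable step sizes, NPG-DistIL converges at the rate $((1+o(1))/(n\log n))^n$ from any student with a fixed initial ratio bound, and this rate is optimal. With sampled rollouts, the price of the update is a factor of order $\log C/\log\log C$ in the number of rollouts. Our analysis does not cover sampled teacher labels, a teacher that changes during training, or the future-credit term of the practical DistIL algorithm. These also lie outside the guarantee (2).

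## Appendix A. Proofs for the limitations of the existing guarantee

### A.1 Proof of Proposition 1: Constant and bounded learning rates are slow

For two actions, write $z=\log(q(1)/q(2))$. The update (1) becomes $z'=z+\eta(w(1)-w(2))$.

(a) Take $p=(\frac12,\frac12)$. Then
$$z'=z-\eta\sinh z,\qquad \max_a w(a)=\tfrac12(1+e^{|z|}),\qquad \mathrm{Reg}=\tfrac12\tanh(|z|/2)\ge\tfrac15\min\{1,|z|\}.$$
Let $z_0=\log(2C-1)>1$ and $\alpha=3\log(2C)/(C-1)<1$.

If $\eta\sinh z_0\ge2z_0$, start at $z_0$. Since $\sinh(z)/z$ increases with $|z|$, the value $|z|$ never decreases, and the regret stays at least $1/5$.

Otherwise, $\sinh z_0\ge C-1$ gives $\eta\sinh1\le\alpha$. Start at $z=1$. For $z\in(0,1]$ we have $\sinh z\le z\sinh 1$, so $(1-\alpha)z\le z'\le z$. The claim follows by induction.

(b) Take $p=(1,0)$, a uniform initial student, and reward $\mathbf 1\{a=1\}$. Then $z$ starts at 0 and $z'=z+\eta/q(1)\in[z,z+2\eta]$. The suboptimality is $1/(1+e^z)\ge e^{-z}/2$. ∎

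### A.2 Proof of Proposition 2: Bound (2) does not extend to sampled rounds

Take $2nB$ equally likely prompts, each a copy of the bandit in A.1(b). The probability of action 1 never decreases, so $\bar C=2$. The other parameters are immediate. At least half of the prompts are never visited, and each of these has suboptimality $1/2$. The remaining prompts have nonnegative suboptimality. ∎

## Appendix B. Proofs for the theoretical properties

Two facts about (1) are used throughout. Since $\sum_aq(a)w(a)=1$, Jensen's inequality gives $Z\ge e^\eta$. Also, $we^{-\eta w}\le1/(e\eta)$ for $\eta>0$. Hence, with $w'=p/q'$,
$$
q'(a)\le q(a)e^{\eta(w(a)-1)},\qquad w'(a)=Zw(a)e^{-\eta w(a)}\le\frac{Z}{e\eta}. \tag{4}
$$
We count steps with the increasing concave function
$$
\psi(x)=\int_0^x\frac{dt}{1+(\log t)_+}.
$$
Lemmas 1–4 are stated and proved in Appendix B.4.

### B.1 Proof of Theorem 1: Last-iterate regret guarantee

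**Step 1: Algorithm 1 contracts the error by $e^{2-\Lambda}$.** Fix a state $s$. Let $q$ be the student just before the long step, and let $\delta=\mathrm{TV}(p,q)$. By Lemma 1, $\delta\le\mathrm{TV}_s(\pi_1)$ and $w\le1+1/(5\Lambda)$.

Let $q'$ be the result of the long step. Its normalizer satisfies $Z\le e^{\Lambda+1/5}$, so (4) gives $w'\le e^\Lambda$. The new level is therefore valid, and Lemma 1 applies to all later steps. We split the actions into three groups and apply the first inequality of (4) to each.

- *Actions with $w<1/\Lambda$.* Here $q'(a)\le e^{1-\Lambda}q(a)$. Since $w\le1/2$, we have $q(a)\le2(q(a)-p(a))$. The total surplus of this group after the long step is at most $2e^{1-\Lambda}\delta$.

- *Actions with $1/\Lambda\le w\le1$.* The function $\log w-\Lambda(w-1)$ is nonincreasing on this interval and vanishes at 1. So $q'(a)\le q(a)w(a)=p(a)$, and this group has no surplus.

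- *Actions with $w>1$.* Put $t=\Lambda(w(a)-1)\le1/5$. Then
$$q'(a)-p(a)\le q(a)(e^t-1)\le\tfrac54\,t\,q(a).$$
The total surplus of this group is at most $\frac54\Lambda\delta$. Each of its actions has relative surplus $y=(q'(a)/p(a)-1)_+\le1/4$.

No surplus increases after the long step. Now follow an action of the third group through phase 4. Let $y_j$ be its relative surplus and $c_j$ the level after $j$ steps of that phase. By Lemma 1(i), $c_j-1\le2^{-j-2}$. By Lemma 1(iii) and induction,
$$y_j\le2^{-j-2}\quad\text{and}\quad y_{j+1}\le y_j(y_j+c_j-1)\le2^{-j-1}y_j.$$
Over $\lceil3\sqrt\Lambda\rceil$ steps, this surplus is multiplied by at most $2^{-9\Lambda/2}\le e^{-3\Lambda}$. The final error is therefore at most
$$
\big(2e^{1-\Lambda}+\tfrac54\Lambda e^{-3\Lambda}\big)\delta\le e^{2-\Lambda}\,\mathrm{TV}_s(\pi_1). \tag{5}
$$

**Step 2: The length of the schedule.** Let $x=\log C$ and $D=x+\Lambda$. Once $c\le e$, each safe step divides $c-1$ by $e$. Phase 1 thus takes $\tau(C)+O(\log\Lambda)$ steps, and phase 3 takes at most $\tau(e^\Lambda)+2$. By Lemma 2, the total length $N$ is at most $\psi(x)+\psi(\Lambda)+O(\sqrt D)$. By Lemma 3, as $D\to\infty$,
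$$
N\le\frac{D}{\log D}+\frac{2x\log(eD/x)}{\log^2D}+O\Big(\frac{D}{\log^3D}\Big). \tag{6}
$$
Note that $x\log(eD/x)\le D$ always, and that this quantity is $o(D)$ when $x=o(D)$.

**Step 3: Choosing $\Lambda$.** Put $\ell=\log(n\log n)$ and fix $\beta>0$. Set $D=n(\ell-\beta)+2$ and $\Lambda=D-\log C$, so that
$$e^{2-\Lambda}=C\Big(\frac{e^\beta}{n\log n}\Big)^n.$$
If $\Lambda<2$, this exceeds 1, and $n$ safe steps suffice. Otherwise, by (5), we only need $N\le n$.

As $n\to\infty$ we have $\log D=\ell+o(1)$, and hence
$$
\frac{D}{\log D}=n-(\beta+o(1))\frac n\ell,\qquad \frac{D}{\log^2D}=(1+o(1))\frac n\ell. \tag{7}
$$
By (6), $N\le n-(\beta-2-o(1))n/\ell$ uniformly in $C$. So $\beta=3$ works for all $n\ge n_0$, where $n_0$ is universal. Take $b=\max\{e^3,n_0\log n_0\}$. For $n<n_0$ this gives $\kappa_n=1$, and safe steps suffice.

If $\log C=o(n\log n)$, the middle term of (6) is $o(n/\ell)$. Every fixed $\beta>0$ then works for large $n$, which gives $b=1+o(1)$.

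**Step 4: Regret.** The performance difference identity (Kakade and Langford, 2002) gives
$$
\begin{aligned}
J(\pi_T)-J(\pi)&=\sum_sd^\pi(s)\sum_a\big(\pi_T(a\mid s)-\pi(a\mid s)\big)\big(Q^{\pi_T}(s,a)-V^{\pi_T}(s)\big)\\
&\le2\mu_T\sum_sd^\pi(s)\,\mathrm{TV}_s(\pi).
\end{aligned} \tag{8}
$$
We have $\sum_sd^\pi(s)=H$, and Pinsker's inequality gives $\mathrm{TV}_s(\pi_1)\le\sqrt{C_0/2}$. This proves the bound on $J(\pi_T)-J(\hat\pi)$. Coupling the two policies step by step gives $\mathrm{Reg}(\hat\pi)\le H\sup_s\mathrm{TV}_s(\hat\pi)\le H\kappa_n$. ∎

### B.2 Proof of Theorem 2 and Corollary 1: Lower bound for all step sizes

Let $W$ be the function in Lemma 4, and define $M_0=2$ and $M_{k+1}=W(M_k)$. That lemma gives $M_k\ge k+2$. Together with concavity of $\psi$, it also gives $\psi(M_{k+1})-\psi(M_k)\le1+3/M_k$. Therefore
$$
\psi(M_n)\le n+O(\log(n+2)). \tag{9}
$$
For fixed $\beta>0$, Lemma 3 and the calculation in (7) give $\psi(n(\ell+\beta))=n+(\beta+o(1))n/\ell$. This eventually exceeds the right side of (9). Hence $M_n\le n\ell+o(n)$, as claimed.

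For real $\eta_i,z_i$, let $f_i(x)=x-\eta_ie^x+z_i$. Let $\mathcal F$ be the family of all sets
$$
\{x\in\mathbb R:\ |f_n\circ\cdots\circ f_1(x)|\le1\}.
$$
By $n$ applications of Lemma 4, every set in $\mathcal F$ has Lebesgue measure at most $M_n$. Round $i$ of (1) maps the log-ratio of every action by $f_i$, where $z_i$ is the logarithm of that round's normalizer.

Let $I=[\log\lambda,\log\lambda+M]$. Every $x\in I$ satisfies $\lambda\le e^x\le C$.

**Part (a).** Set $z_i=\eta_i$ and $F=f_n\circ\cdots\circ f_1$. Since $M>M_n$, some $x\in I$ has $|F(x)|>1$. As $F(0)=0$, we have $x\ne0$. Consider
$$p=(\theta,1-\theta),\qquad q=(\theta e^{-x},1-\theta e^{-x}),$$
which satisfy (3) for small $\theta>0$.

Let $\theta\to0$. By induction on $i$, the normalizer in round $i$ tends to $e^{\eta_i}$, and the log-ratio of action 1 after that round tends to $f_i\circ\cdots\circ f_1(x)$. Indeed, if that log-ratio has a finite limit before the round, then $q(1)\to0$ and $w(2)\to1$. Consequently,
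$$
\frac{\mathrm{Reg}(\hat\pi)}{\mathrm{Reg}(\pi_1)}\longrightarrow\frac{|e^{-F(x)}-1|}{|e^{-x}-1|}\ge\frac{1-1/e}{\max\{1,e^{-x}\}}>\frac\lambda2 .
$$
Any sufficiently small $\theta$ proves (a).

**Part (b).** We use two published results.

1. Suppose a family of sets has $d$ real parameters, and membership can be decided with at most $t$ arithmetic operations, exponentiations and comparisons. Then its VC dimension is $O(t^2d^2)$ (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14).
2. For a family of VC dimension at most $V$, where $V\ge1$, and $A$ independent samples, the expected largest gap between empirical and true probabilities is $O(\sqrt{V/A})$ (Vershynin, 2018, Theorem 8.3.23).

By the first result, $\mathcal F$ has VC dimension $O((n+1)^4)$. Apply the second to the uniform law on $I$. It yields points $x_1,\dots,x_A\in I$, with $A=O((n+1)^4/\gamma^2)$, such that every set in $\mathcal F$ contains at most a fraction $M_n/M+\gamma/2=1-\gamma/2$ of them.

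Define a bandit on the actions $\{0,1,\dots,A\}$ by
$$
p(a)=\frac{\lambda}{2A},\qquad q(a)=p(a)e^{-x_a}\le\frac1{2A}\qquad(1\le a\le A),
$$
and put the remaining mass of both distributions on action 0. Then $q(0)\ge1/2$, so (3) holds.

For any step sizes, at least $\gamma A/2$ of the actions $1,\dots,A$ end with a log-ratio outside $[-1,1]$. Each of them has $|\hat\pi(a)-p(a)|\ge(1-1/e)p(a)\ge\lambda/(4A)$. Hence
$$\mathrm{Reg}(\hat\pi)\ge\frac12\cdot\frac{\gamma A}{2}\cdot\frac{\lambda}{4A}=\frac{\gamma\lambda}{16}.\qquad∎$$

**Proof of Corollary 1.** For the upper bound, use (5) and (6) with $\Lambda=2+\log(1/\varepsilon)$.

For the lower bound, put $D=\log(C/\varepsilon)$, $\gamma_0=1/\log(1/\varepsilon)$ and $M=D-\log(32/\gamma_0)$. For small $\varepsilon$ we have $\lambda=32\varepsilon/\gamma_0$. If $M_n\le(1-\gamma_0)M$, part (b) gives a bandit on which all step sizes leave regret at least $2\varepsilon$. A guarantee of $\varepsilon$ therefore requires $M_n\ge(1-o(1))D$. By (9) and Lemma 3, $n\ge(1-o(1))D/\log D$. ∎

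### B.3 Proof of Theorem 3: Regret with sampled rollouts

**Part (a).** Let $c_0=C$, $c_{k+1}=\Gamma(c_k)$ and $g(k)=1-1/c_k$. The sequence $g$ is decreasing, and $g(\tau(C)+j)\le(e-1)e^{-j}$ for $j\ge0$. Thus
$$
\sum_{k\ge0}g(k)\le K,\qquad g(k)\le e^{K-k}. \tag{10}
$$
Let $N_i(s)$ be the number of rounds before round $i$ in which $s$ was visited, and put $g_i(s)=g(N_i(s))$. By Lemma 1,
$$\pi_i(\cdot\mid s)\ge(1-g_i(s))\,\pi_T(\cdot\mid s).$$
By (10), on every sample path,
$$
\sum_{i\ge1}\mathbf 1\{s\text{ is visited in round }i\}\,g_i(s)\le K. \tag{11}
$$

*A monotone bound on the regret.* Given the history before round $i$, consider an auxiliary process that follows the teacher but is killed on arrival at each state $s$ with probability $g_i(s)$. Let $u_i(s)$ be the probability that it arrives at $s$. Let $G_i^h$ be the probability that it is killed in the first $h$ layers. Then $G_i^0=0$ and
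$$
G_i^h=G_i^{h-1}+\sum_{s\in\mathcal S_h}u_i(s)g_i(s),\qquad\sum_{s\in\mathcal S_h}u_i(s)=1-G_i^{h-1}. \tag{12}
$$
The sub-probability kernel $(1-g_i)\pi_T$ lies below both $\pi_i$ and $\pi_T$. Therefore
$$u_i(s)\le\min\{d^{\pi_i}(s),d^{\pi_T}(s)\}\quad\text{and}\quad\mathrm{Reg}(\pi_i)\le G_i^H.$$
On every sample path $g_i(s)$ is nonincreasing in $i$. So $u_i(s)$ is nondecreasing and $G_i^h$ is nonincreasing in $i$.

*The case $B=1$.* Round $i$ visits $s$ with conditional probability $d^{\pi_i}(s)\ge u_i(s)$. Taking expectations in (11) gives
$$
n\,\mathbb E\,G_{n+1}^H\le\sum_s\sum_{i\le n}\mathbb E[u_i(s)g_i(s)]\le\sum_s\min\{n\,d^{\pi_T}(s),K\}.
$$
The cumulative bound follows from (8), (11) and $\mathrm{TV}_s(\pi_i)\le g_i(s)$.

*General $B$.* Round $i$ visits $s$ with conditional probability at least $1-e^{-Bu_i(s)}\ge\frac12\min\{1,Bu_i(s)\}$. Call $s$ *light* in round $i$ if $u_i(s)\le1/B$. Let $L_i^h$ be the sum of $u_i(s)g_i(s)$ over the light states of layer $h$. By (11),
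$$
\sum_{h\le H}\sum_{i\le n}\mathbb E\,L_i^h\le\sum_s\min\{n\,d^{\pi_T}(s),2K/B\}. \tag{13}
$$

Let $R=\lfloor n/(2H)\rfloor$. A state that is not light in round $i$ is visited with conditional probability at least $1/2$ in round $i$ and in every later round. For such a state, (10) gives
$$
\mathbb E\big[g_{i+R}(s)\mid\text{history before round }i\big]\le e^K\Big(\frac{1+e^{-1}}2\Big)^R\le e^{K-R/3}.
$$

Next, $u_{i+R}\,g_{i+R}\le(u_{i+R}-u_i)+u_i\,g_{i+R}$ at every state. Summing over layer $h$ and using both identities in (12) yields
$$
G_{i+R}^h\le G_i^{h-1}+\sum_{s\in\mathcal S_h}u_i(s)\,g_{i+R}(s).
$$
We split the last sum into light and other states, and use $g_{i+R}\le g_i$ on the light ones. This gives
$$
\mathbb E\,G_{i+R}^h\le\mathbb E\,G_i^{h-1}+\mathbb E\,L_i^h+e^{K-R/3}.
$$
For $i\le\lceil n/2\rceil$ we have $i+HR\le n$. Iterating over the layers,
$$
\mathbb E\,G_{n+1}^H\le\mathbb E\,G^H_{i+HR}\le\sum_{h\le H}\mathbb E\,L^h_{i+(h-1)R}+He^{K-R/3}.
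$$
Average over these $i$, apply (13), and use $R\ge n/(2H)-1$. This proves (a).

**Part (b).** Let $M=\max\{4,\log C\}$, and let $k$ be the largest index with $M_k\le M/2$. Apply Theorem 2(b) with $k$ steps, so that $\gamma\ge1/2$ and $\lambda\ge2e^{-4}$. Zero step sizes are allowed there. We thus obtain a bandit whose regret is at least $e^{-4}/16$ after any $k$ or fewer steps. By Lemma 2, concavity of $\psi$ and (9),
$$K\lesssim\psi(M)\le2\psi(M/2)\le2\psi(M_{k+1})\lesssim k+1.$$

Place a copy of this bandit at each of $S$ prompts. Give $S-1$ of them probability
$$\rho_0=\min\Big\{\frac1S,\frac{k+1}{2nB}\Big\},$$
and give the last prompt the remaining mass. By Markov's inequality, each of the first $S-1$ prompts is updated at most $k$ times with probability at least $1/2$. When $H=1$, $\mathrm{Reg}$ is the average of $\mathrm{TV}_s$ under the prompt distribution. Hence
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\frac{e^{-4}}{32}(S-1)\rho_0\gtrsim\min\Big\{1,\frac{SK}{nB}\Big\}.\qquad∎$$

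### B.4 Technical Lemmas

**Lemma 1 (Safe step).** Let $c>1$ and $w\le c$, and apply (1) with $\eta=\eta(c)$.

(i) $w'\le\Gamma(c)$ and $\Gamma(c)>1$. For $c\le e$, $\Gamma(c)-1=(c-1)/e$.

(ii) $(q'(a)-p(a))_+\le(q(a)-p(a))_+$ for every $a$.

(iii) If $c\le e$ and $p(a)>0$, the relative surplus $y=(q(a)/p(a)-1)_+$ satisfies $y'\le y(y+c-1)$.

*Proof.* (i) Write $v=v(c)=\eta c$. Convexity on $[0,c]$ gives $e^{\eta w}\le1+(e^v-1)w/c$, so $Z\le(c-1+e^v)/c$. Now (4) gives $w'\le\Gamma(c)$. The inequality $e^v\ge ev$ gives $\Gamma(c)>1$, and the formula for $c\le e$ follows from $v=1$.

(ii) If $w(a)\le1$, then (4) gives $q'(a)\le q(a)$. Suppose $1\le w(a)\le c$. We have $\eta\le(\log c)/(c-1)$: for $c\le e$ because $\log c\ge1-1/c$, and for $c>e$ because $v\le\log c$. Concavity of the logarithm on $[1,c]$ then gives $\eta(w(a)-1)\le\log w(a)$. By (4), $q'(a)\le p(a)$.

(iii) If $y=0$, use (ii). Otherwise $w(a)=1/(1+y)$. By (4) and $e^{-t}\le1/(1+t)$,
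$$
\frac{q'(a)}{p(a)}\le(1+y)e^{-\eta y/(1+y)}\le\frac{(1+y)^2}{1+y+\eta y}\le1+y(y+1-\eta).
$$
Finally, $1-\eta=1-1/c\le c-1$. ∎

**Lemma 2 (Number of safe steps).** Safe steps strictly decrease the level. For $x>0$,
$$\tau(e^x)\le\psi(x)+O(\log(2+x)),$$
and for $x>1$, $\tau(e^x)\ge(x-1)/(1+\log x)$.

*Proof.* For $c\le e$, we have $\tau(c)=0$ and the decrease is given by Lemma 1(i). At a level $c=e^x$ with $x>1$, a safe step decreases $x$ by
$$
\Delta(x)=1+\log(x-\log x)-\log(1-e^{-x}+1/x).
$$
Since $1\le x-\log x\le x$ and $e^{-x}\le 1/x\le1$, we have $1-\log2\le\Delta(x)\le1+\log x$. This proves the strict decrease and the lower bound on $\tau$.

Using $\log(1-t)\ge-2t$ with $t=(\log x)/x\le1/2$, we also obtain $\Delta(x)\ge(1+\log x)(1-2/x)$. By concavity, the step decreases $\psi(x)$ by at least $1-2/x$. Hence $\tau(e^x)\le\psi(x)+2\sum_j1/x_j$, where the $x_j\in(1,x]$ are the successive log-levels. These are at least $1-\log2$ apart, so the sum is $O(\log(2+x))$. ∎

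**Lemma 3 (Estimates for $\psi$).** As $D\to\infty$, $\psi(D)=D/\log D+O(D/\log^3D)$. For $D>1$ and $0<x\le D$,
$$
\psi(x)+\psi(D-x)\le\psi(D)+\sqrt D+\frac{2x\log(eD/x)}{\log^2D}.
$$

*Proof.* For $t>1$, the derivative of $\psi(t)-t/\log t$ is $1/((1+\log t)\log^2t)$. Integrating from $e$ to $D$ gives the first claim.

For the second, concavity gives $\psi(D)-\psi(D-x)\ge x/(1+\log D)$. It remains to bound
$$
\int_0^x\Big(\frac1{1+(\log t)_+}-\frac1{1+\log D}\Big)dt .
$$
The range $t\le\sqrt D$ contributes at most $\sqrt D$. For $t>\sqrt D$, the integrand is at most $2\log(D/t)/\log^2D$. The claim follows from $\int_0^x\log(D/t)\,dt=x\log(eD/x)$. ∎

**Lemma 4 (Preimage under one step).** Let $W(y)$ be the length of the interval $\{u:e^u-1-u\le y\}$. For $y\ge2$,
$$
y+1\le W(y)\le y+(1+\log y)(1+3/y).
$$
Moreover, let $f(x)=x-\eta e^x+z$ with $\eta,z\in\mathbb R$. If a Borel set $E$ has measure at most $y$, where $y\ge2$, then $f^{-1}(E)$ has measure at most $W(y)$.

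*Proof.* Let $\varphi(u)=e^u-1-u$, and let $u_-<0<u_+$ solve $\varphi(u)=y$. Then $W(y)=u_+-u_-$.

We have $-u_-=y+1-e^{u_-}\in[y,y+1]$, and $u_+\ge1$ because $\varphi(1)<2$. From $u\le e^u/2$ we get $u_+\le\log(2y+2)$. Hence
$$
u_+=\log(y+1+u_+)\le\log y+\frac{1+\log(2y+2)}{y}\le\log y+\frac{3(1+\log y)}y .
$$
This proves both bounds on $W$.

If $\eta\le0$, then $f'\ge1$, so $f^{-1}(E)$ has measure at most $y\le W(y)$.

If $\eta>0$, then $f(x)$ is a constant minus $\varphi(x+\log\eta)$. It therefore suffices to bound the measure of $\varphi^{-1}(E')$ for a set $E'$ of measure at most $y$. Changing variables on the two branches of $\varphi$, this measure equals $\int_{E'\cap(0,\infty)}W'(t)\,dt$, where
$$
W'(t)=\frac1{e^{u_+(t)}-1}+\frac1{1-e^{u_-(t)}}.
$$
This function is positive and decreasing. The integral is therefore at most $\int_0^yW'(t)\,dt=W(y)$. ∎
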